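# Admissibility of location invariant estimates of Tsallis entropy for several exponential populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Tsallis entropy of $k$ exponential populations with a common scale $\sigma$ does not involve their locations, and the usual Bayes estimates of it discard the $k$ sample minima. We ask when this is admissible. The estimate based on an inverse gamma prior is shown to be admissible among all estimates if and only if the prior shape is at least $k$. Every prior with a finite $k$-th moment also gives an admissible estimate. Heavier tails are governed by a nonlinear integral test. For a regularly varying prior density $f$, a Stein-type improvement exists if and only if $\int^\infty \sigma^{-2}f(\sigma)^{-1/(k+1)}d\sigma<\infty$. For one and two populations, divergence of this integral is equivalent to admissibility among all estimates. We also obtain a tail condition that makes an arbitrary location invariant estimate inadmissible, and we compute some exact risk improvements.

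## 1. Introduction

Entropy measures the uncertainty carried by a probability distribution. For a density $\varphi$ and an index $q\neq1$, the entropy introduced by Tsallis [19] is
$$S_q=\frac1{q-1}\Big(1-\int\varphi^q(x)\,dx\Big).$$
It is unchanged when the distribution is translated. In a location-scale model, estimating it is therefore a problem about the scale, and the locations are nuisance parameters.

Stein [18] discovered that the statistic which estimates a nuisance location can help to estimate the scale. He proved that the best affine equivariant estimator (BAEE) of a normal variance is inadmissible. Brown [4] extended this to other families, and Arnold [1] and Zidek [20] treated the exponential distribution. Brewster and Zidek [3] and Kubokawa [13] developed general methods of improvement. Patra et al. [17] applied such methods to the entropy of several exponential populations, and Kourouklis [12] recently treated entropy in scale mixture models. Kumar, Dixit and Vijay [14] studied the Tsallis entropy of $k$ exponential populations with a common scale. They derived the BAEE and a Stein-type improvement. They also proposed a Bayes estimate for an inverse gamma prior, which makes no use of the sample minima.

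Admissibility, on the other hand, is usually decided by an integral test. The tests of Karlin [9] and Brown [5] integrate the reciprocal of a prior or marginal density. For gamma models without nuisance locations, Farrell et al. [6] determined the admissible linear estimates of the scales, and Komaki [11] proved admissibility of the Jeffreys procedures under Kullback–Leibler loss. Maruyama and Strawderman [15, 16] found boundaries for quasi-admissibility and admissibility when a normal mean is estimated and the scale is the nuisance parameter.

The improvements mentioned above all start from the BAEE. Our question starts from the Bayes estimate of [14]: **for which priors on the scale is it admissible to ignore the sample minima?** Such an estimate is always admissible among location invariant estimates. However, it corresponds to a flat prior on the locations, so a proper prior on the scale does not guarantee admissibility among all estimates. We have not found this question in the literature.

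We prove the following, for every sample size and every index $q$ for which the BAEE exists.

1. The inverse gamma estimate with shape $\beta$ is admissible if and only if $\beta\ge k$.
2. Every prior with $E\sigma^k<\infty$ gives an admissible estimate.
3. For a regularly varying prior density $f$, the estimate has no Stein-type improvement if and only if
$$\int^\infty\frac{d\sigma}{\sigma^2f(\sigma)^{1/(k+1)}}=\infty. \tag{1.1}$$
4. For $k=1,2$, condition (1.1) is equivalent to admissibility among all estimates.

The last two statements are proved in a form that covers every prior whose Bayes estimate has the same order at infinity as the BAEE.

The exponent $1/(k+1)$ distinguishes (1.1) from the classical tests. Consider $f(\sigma)\propto\sigma^{-k-1}(\ln\sigma)^\gamma$. A classical test applied to $\sigma^kf(\sigma)$ would place the boundary at $\gamma=1$. The true boundary is $\gamma=2$ for one population and $\gamma=3$ for two. For $k\ge3$ and $3<\gamma\le k+1$, we exclude Stein-type improvements but do not decide admissibility among all estimates.

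Besides Stein's truncation, we use three known ideas. The first is Blyth's method [2]. The second, familiar from Kiefer and Schwartz [10], is to choose a prior on the nuisance parameter that makes its statistic uninformative. The third is the comparison argument behind Hwang's tail bounds [8]. To reach the exponent in (1.1), we add a Volterra equation that produces the improvement, and priors on the locations that are assembled from signed components.

Section 2 describes the estimates and the integral test. Section 3 constructs the Stein-type improvement. Section 4 proves admissibility and treats particular priors. Section 5 gives numerical values, and Section 6 concludes.

## 2. Location Invariant Bayes Estimates for Multiple Exponential Populations

Take independent samples of size $n\ge2$ from the densities $\sigma^{-1}e^{-(x-u_i)/\sigma}$, $x>u_i$, for $i=1,\dots,k$. Here $u_i\in\mathbb R$ and $\sigma>0$ are unknown. Put
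$$\theta=1/\sigma,\qquad m=k(n-1),\qquad p=k(1-q).$$
As in [14], we assume $0<q<(n+1)/2$ and $q\ne1$, so that $p\neq0$ and $m+2p>0$.

The joint Tsallis entropy is $(1-q^{-k}\sigma^p)/(q-1)$. We estimate $\Theta(\sigma)=\sigma^p$ under the loss
$$L(\delta)=(\theta^p\delta-1)^2.$$
The entropy is an affine function of $\sigma^p$, and a positive weight in the loss does not affect domination. Hence our results also apply to the entropy itself under squared error.

Let $X_i$ be $n$ times the minimum of the $i$-th sample, and let $\mu_i=nu_i$. Let $T$ be the sum of the excesses of all observations over their own sample minimum. The statistic $(T,X)$ is sufficient, with density
$$\frac{\theta^{m+k}}{\Gamma(m)}\,t^{m-1}\exp\Big\{-\theta t-\theta\sum_i(x_i-\mu_i)\Big\},\qquad t>0,\ x>\mu. \tag{2.1}$$
Vector inequalities are read coordinatewise, and $|x|=\sum x_i$ for $x\geq0$. By convexity of the loss, it suffices to consider non-randomized functions of $(T,X)$. The *location invariant* estimates are the functions of $T$.

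For a probability measure $\pi$ on $\sigma\in(0,\infty)$, define
$$M_j(t)=\int\theta^je^{-\theta t}\,d\pi,\qquad \delta_\pi(t)=\frac{M_{m+p}(t)}{M_{m+2p}(t)}.$$
Then $\delta_\pi(T)$ is the Bayes estimate based on $T$. Its Bayes risk is at most $1$, which is the risk of the estimate $0$.

The inverse gamma prior, with density proportional to $\sigma^{-\beta-1}e^{-\alpha/\sigma}$ and $\alpha,\beta>0$, gives the estimate of [14]:
$$\delta_{\alpha,\beta}(T)=c(\beta)(T+\alpha)^p,\qquad c(\beta)=\frac{\Gamma(m+\beta+p)}{\Gamma(m+\beta+2p)}. \tag{2.2}$$
The BAEE is $c(0)T^p$. Since the digamma function is increasing, $c'(\beta)$ has the sign of $-p$.

We say that a competitor of $\delta_\pi$ is of *Stein type* if it has the form
$$\delta_\pi(T)+g(T,|X|)\,\mathbf 1(X>0)$$
for some Borel function $g$. The Stein-type estimate of [14] modifies the BAEE in this way.

The symbols $\lesssim$ and $\asymp$ hide positive constants that depend only on $\pi,k,n,q$. Set
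$$a=m+\min(p,2p)>0,\qquad b=|p|,\qquad D=M_a/M_{a+b}.$$
Thus $D=\delta_\pi$ if $p>0$, and $D=1/\delta_\pi$ if $p<0$. Our regularity condition is
$$\delta_\pi(t)\asymp t^p\quad\text{for }t\ge1,\qquad\text{or equivalently}\qquad D(t)\asymp t^b\quad\text{for }t\geq1. \tag{A}$$
The test is expressed through
$$v(t)=t^aM_a(t),\qquad w(t)=t^kv(t),\qquad J_d=\int_1^\infty\frac{dt}{t\,w(t)^{1/(d+1)}}.$$
The next lemma shows that $v(t)$ measures the prior mass at scales comparable to $t$.

**Lemma 2.1.** *Assume (A).*

1. *There are $0<\rho_1<\rho_2<1$ such that $\rho_1\le M_a(2t)/M_a(t)\le\rho_2$ for $t\ge1$.*
2. *There is $\ell>1$ such that $\pi([t/\ell,\ell t])\asymp v(t)$ for $t\ge1$.*
3. *We have $\int_0^1t^{m-1}\delta_\pi^2\,dt<\infty$, and $\delta_\pi$ has finite risk everywhere.*

*Proof.* Let $Y=\theta t$. Let $P_t$ and $E_t$ refer to the probability measure proportional to $\theta^ae^{-\theta t}d\pi$. Condition (A) says that $E_tY^b\asymp1$. By Markov's inequality,
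$$M_a(2t)/M_a(t)=E_te^{-Y}\gtrsim1.$$
Using (A) again, $E_t(Y^be^{-Y})=t^bM_{a+b}(2t)/M_a(t)\gtrsim1$.

The function $y^be^{-y}$ is bounded and tends to zero at $0$ and at $\infty$. Hence $P_t(1/\ell\le Y\le\ell)\gtrsim1$ for some fixed $\ell$. This gives part 2, and it keeps $E_te^{-Y}$ away from $1$, which completes part 1.

Since the Bayes risk is finite, the risk is finite at some $\sigma$. This gives the first assertion of part 3, and the second then follows from (A). ∎

In particular, $M_a$, $M_{a+b}$ and $w$ change by bounded factors on each interval $[t,2t]$ with $t\ge1$.

**Note 1.** Suppose that $\pi$ has a density $f$ that is regularly varying at infinity with index $-\beta-1$, where $\beta\geq0$. The Abelian theorem for Laplace transforms [7, XIII.5] gives $t^jM_j(t)\sim\Gamma(j+\beta)\,tf(t)$ for $j>0$. Then (A) holds and $w(t)\asymp t^{k+1}f(t)$ for large $t$. So $J_k=\infty$ is exactly condition (1.1).

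## 3. A Stein-type Improved Estimate

Throughout this section we assume (A) and $J_k<\infty$. We shall alter $\delta_\pi$ on the event $\{X>0,\ |X|<r(T)\}$, where for $t\geq1$
$$\epsilon(t)=w(t)^{-1/(k+1)},\qquad r(t)=1+\int_1^t\epsilon(u)\,du,\qquad \eta(t)=\frac{r(t)}t.$$

Since $v$ is bounded, $\epsilon(t)\gtrsim t^{-k/(k+1)}$, so $r(t)\to\infty$. Lemma 2.1 gives $\epsilon\lesssim\eta$. Also, $r$ is increasing and $\int_1^\infty r(t)t^{-2}dt=1+J_k$. Therefore
$$\sum_{j\ge0}\eta_j<\infty,\qquad\text{where }\eta_j=\sup_{2^j\le t\le2^{j+1}}\eta(t). \tag{3.1}$$

Let $\Delta=\{y\in\mathbb R^k:y>0,\ |y|<1\}$. The parameters enter the risk comparison through
$$H(t)=\int_\Delta e^{-\theta(t+r(t)|y|)}\,\mathbf 1(r(t)y>\mu)\,dy.$$
The first lemma controls this function uniformly in the parameters.

**Lemma 3.1.** *There is $C_1>0$ such that, for all $\mu$, $\sigma$ and $u\ge1$,*
$$H(u)\le\theta^b\int_u^\infty(1+C_1\eta(t))\frac{(t-u)^{b-1}}{\Gamma(b)}H(t)\,dt.$$

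*Proof.* Put $z(t)=t+r(t)$. The function
$$e^{\theta z(t)}H(t)=\int_\Delta e^{\theta r(t)(1-|y|)}\mathbf 1(r(t)y>\mu)\,dy$$
is non-decreasing. The gamma integral then gives
$$\begin{aligned}\theta^{-b}H(u)&=\int_u^\infty\frac{(z(t)-z(u))^{b-1}}{\Gamma(b)}e^{-\theta(z(t)-z(u))}H(u)\,z'(t)\,dt\\&\le\int_u^\infty\frac{(z(t)-z(u))^{b-1}}{\Gamma(b)}H(t)\,z'(t)\,dt.\end{aligned}$$

We have $0\le r(t)-r(u)\lesssim\eta(t)(t-u)$. For $u\ge t/2$, this holds because $\epsilon\asymp\epsilon(t)\lesssim\eta(t)$ on $[u,t]$. For $u<t/2$, it holds because $r(t)\le2\eta(t)(t-u)$.

Since $z'=1+\epsilon$ and $\eta$ is bounded, we obtain
$$z'(t)(z(t)-z(u))^{b-1}\le(1+C_1\eta(t))(t-u)^{b-1}$$
for a suitable $C_1$. ∎

Put $C_2=C_1+1$. For $t_0=2^{j_0}$, write
$$I\psi(t)=\int_{t_0}^t\frac{(t-u)^{b-1}}{\Gamma(b)}\psi(u)\,du.$$
The next lemma determines the size of the correction.

**Lemma 3.2.** *For every sufficiently large $j_0$, the equation*
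$$(1-C_2\eta)D\psi=I\psi+\mathbf 1_{[t_0,2t_0]} \tag{3.2}$$
*has a positive solution on $[t_0,\infty)$ for which $tM_a(t)\psi(t)$ is bounded.*

*Proof.* By (3.1), we may suppose that $C_2\eta\le1/2$ on $[t_0,\infty)$. Since $I^j1=(t-t_0)^{jb}/\Gamma(jb+1)$, successive substitution in (3.2) converges uniformly on bounded intervals. It gives a positive, locally bounded solution.

We first bound the integrals
$$U_j=\int_{2^j}^{2^{j+1}}M_a\psi\,dt,\qquad j\geq j_0.$$
Multiply (3.2) by $M_{a+b}$ and integrate over $[t_0,\tau]$, where $\tau=2^{j+1}$. Using the identity
$$\int_u^\infty\frac{(t-u)^{b-1}}{\Gamma(b)}M_{a+b}(t)\,dt=M_a(u),$$
we obtain
$$\int_{t_0}^\tau\psi(u)\int_\tau^\infty\frac{(t-u)^{b-1}}{\Gamma(b)}M_{a+b}(t)\,dt\,du=F+C_2\int_{t_0}^\tau\eta M_a\psi\,dt,$$
where $F=\int_{t_0}^{2t_0}M_{a+b}\,dt$.

For $u\in[\tau/2,\tau]$, restrict the inner integral to $[2\tau,3\tau]$. By (A) and Lemma 2.1, it is at least $C_3M_a(u)$, with $C_3>0$ independent of $j$ and $j_0$. Thus
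$$C_3U_j\le F+C_2\sum_{i=j_0}^j\eta_iU_i.$$
Take $j_0$ so large that $C_2\sum_{i\ge j_0}\eta_i\le C_3/2$. Then $U_j\le F/C_3+\frac12\max_{j_0\le i\le j}U_i$, and so $\sup_jU_j\le2F/C_3$.

Now let $V(t)=tM_a(t)\psi(t)$. For $t>2t_0$, equation (3.2) and (A) give
$$V(t)\lesssim M_a(t)\int_{t_0}^t(1-u/t)^{b-1}\psi(u)\,du.$$
Fix $0<s\le1/2$ and split the integral at $(1-s)t$. The lower part contributes at most a constant, depending on $s$, times
$$\sum_{j\geq j_0:\,2^j\le t}U_j\,\frac{M_a(t)}{M_a(2^{j+1})}.$$
By Lemma 2.1(1), this sum is bounded by a fixed convergent geometric series. On the upper part $M_a(t)\le M_a(u)$, so its contribution is $\lesssim s^b\sup_{[t_0,t]}V$.

For small $s$ we therefore have $V(t)\le C+\frac12\sup_{[t_0,t]}V$, with $C$ independent of $t$. Since $V$ is locally bounded, it is bounded. ∎

**Theorem 3.1.** *Assume (A) and $J_k<\infty$. Take $t_0$ and $\psi$ from Lemma 3.2, and put $h(t)=\kappa\,t^{1-m}\psi(t)/r(t)^k$. On the event $\{T\ge t_0,\ X>0,\ |X|<r(T)\}$ define*
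$$\delta^*=\begin{cases}\delta_\pi(T)-h(T)/2,&0<q<1,\\[2pt] \sqrt{\delta_\pi(T)^2+h(T)},&1<q<(n+1)/2,\end{cases}$$
*and let $\delta^*=\delta_\pi(T)$ otherwise. For sufficiently small $\kappa>0$, the risk of $\delta^*$ is strictly smaller than that of $\delta_\pi$ at every $(\mu,\sigma)$.*

*Proof.* By Lemma 3.2, $\psi$ is at most a constant multiple of
$$\frac1{tM_a}=t^{a+k-1}\epsilon^{k+1}\lesssim t^{a-1}r^k\eta.$$
Hence $h\le C\kappa\,\eta\,t^{a-m}$, with $C$ independent of $t$ and $\kappa$. By (A), $t^{a-m}\asymp\delta_\pi$ when $p>0$, and $t^{a-m}\asymp\delta_\pi^2$ when $p<0$.

On the stated event, define
$$\widetilde D=\frac{\delta_\pi+\delta^*}2\quad\text{if }p>0,\qquad \widetilde D=\frac2{\delta_\pi+\delta^*}\quad\text{if }p<0.$$
This is a function of $t$ alone, and $\widetilde D\ge(1-\eta)D$ for small $\kappa$. In both cases, expanding the squares gives
$$L(\delta_\pi)-L(\delta^*)=\theta^{a-m}h\,(\theta^b\widetilde D-1).$$
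Integrating against (2.1), with $x=r(t)y$, yields
$$R(\mu,\sigma,\delta_\pi)-R(\mu,\sigma,\delta^*)=\frac{\kappa\,\theta^{a+k}e^{\theta\sum\mu_i}}{\Gamma(m)}\int_{t_0}^\infty H\psi\,(\theta^b\widetilde D-1)\,dt. \tag{3.3}$$
All terms converge, since $H(t)\le e^{-\theta t}$ and the other factors grow at most polynomially.

By Lemma 3.1, Fubini's theorem and (3.2),
$$\int H\psi\le\theta^b\int H(1+C_1\eta)I\psi\le\theta^b\int H(1+C_1\eta)(1-C_2\eta)D\psi.$$
We have $(1+C_1\eta)(1-C_2\eta)<1-\eta$. Moreover, $H(t)>0$ for large $t$, because $r(t)\to\infty$. Therefore $\int H\psi<\theta^b\int H\widetilde D\psi$, and (3.3) is positive. ∎

## 4. Admissible Location Invariant Estimates

We now construct priors under which the minima say very little about $\sigma$. Write $\varepsilon_0$ for the unit mass at zero. For $r>0$, define a finite signed measure on $[0,\infty)$ by
$$\nu_r(d\mu)=\sigma\,\varepsilon_0(d\mu)+(1-\sigma/r)e^{-\mu/r}d\mu.$$
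Direct integration gives
$$\int\theta e^{-\theta(x-\mu)}\mathbf 1(x>\mu)\,\nu_r(d\mu)=e^{-x/r},\qquad x>0. \tag{4.1}$$
The right side is free of $\sigma$. The measure $\nu_r$ is positive exactly when $r\ge\sigma$.

By a *weight* we mean a Borel function $0\le N(x,\sigma)\le1$, defined for $x>0$, with $\sup_\sigma\int N\,dx<\infty$. With $\xi=\theta^p\delta_\pi(t)-1$, put
$$B_N(t,x)=\int\theta^{m+2p}e^{-\theta t}N\,d\pi,\qquad Z_N(t,x)=\int\theta^{m+p}\xi\,e^{-\theta t}N\,d\pi,$$
$$\mathcal E(N)=\iint t^{m-1}\frac{Z_N^2}{B_N}\,dt\,dx.$$
When $N$ is replaced by $\mathbf 1(\sigma\le\tau)$, we denote the first two integrals by $B_\tau(t)$ and $Z_\tau(t)$. The definition of $\delta_\pi$ says that $Z_\infty=0$.

The following lemma is the form of Blyth's method that we need.

**Lemma 4.1.** *Let $N_1,N_2,\dots$ be weights such that $\mathcal E(N_i)\to0$ and $\inf_iB_{N_i}(t,x)>0$ for all $t>0$, $x>0$.*

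1. *Suppose that an estimate $\delta$ satisfies, for all $i$ and $\sigma$,*
$$\int N_i(x,\sigma)\,E_\sigma L(\delta(T,x))\,dx\le\int N_i(x,\sigma)\,E_\sigma L(\delta_\pi(T))\,dx. \tag{4.2}$$
*Then $\delta=\delta_\pi$ almost everywhere on $\{x>0\}$.*
2. *Suppose that each $N_i(\cdot,\sigma)$ is a mixture of the densities of $X$ at scale $\sigma$, with respect to a positive measure on $\{\mu\ge0\}$. Then $\delta_\pi$ is admissible.*

*Proof.* Put $g=\delta-\delta_\pi$ and integrate (4.2) against $\pi$. The right side is finite, and hence so is the left. We may therefore expand the square to get
$$\iint t^{m-1}(B_{N_i}g^2+2Z_{N_i}g)\le0.$$
By the Cauchy–Schwarz inequality, $\iint t^{m-1}B_{N_i}g^2\le4\mathcal E(N_i)\to0$. This proves part 1.

For part 2, suppose that the risk of $\delta$ is nowhere greater than that of $\delta_\pi$. Then (4.2) holds, so $\delta=\delta_\pi$ almost everywhere on $\{x>0\}$. The risk of $\delta_\pi$ is free of $\mu$, so the same reasoning applies to every translate of $\delta$ in $x$. Countably many translates of the orthant cover $\mathbb R^k$. Thus $\delta=\delta_\pi$ almost everywhere. ∎

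Our first application needs no regularity of the prior.

**Theorem 4.1.** *If $\int\sigma^kd\pi<\infty$, then $\delta_\pi$ is admissible.*

*Proof.* Fix $\tau_0$ with $\pi((0,\tau_0])>0$. For $\tau\ge\tau_0$, let
$$N_\tau=e^{-|x|/\tau}\mathbf 1(\sigma\le\tau).$$
By (4.1) this is a positive mixture, and $B_{N_\tau}\ge e^{-|x|/\tau_0}B_{\tau_0}$.

Let $B=M_{m+2p}$. Up to sign, $Z_\tau$ can be computed over either $\{\sigma\le\tau\}$ or $\{\sigma>\tau\}$. Also
$$\int\theta^m\xi^2e^{-\theta t}d\pi=M_m-M_{m+p}^2/B\le M_m.$$
The Cauchy–Schwarz inequality gives $Z_\tau^2\le M_m\min(B_\tau,B-B_\tau)$. Hence
$$\mathcal E(N_\tau)=\tau^k\int t^{m-1}\frac{Z_\tau^2}{B_\tau}\,dt\le2\tau^k\int t^{m-1}M_m\frac{B-B_\tau}B\,dt.$$

Let $E_t^*$ refer to the probability measure proportional to $\theta^{m+2p}e^{-\theta t}d\pi$. Put $Y=\theta t$ and $m_*=m+2p+k$. Then
$$\int_{\tau_0}^\infty\mathcal E(N_\tau)\frac{d\tau}\tau\le\frac2k\int_0^\infty t^{m_*-1}B(t)\,E_t^*(Y^{-2p})\,E_t^*(Y^{-k})\,dt.$$
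Since $\max(2p,0)+k<m_*$, there are conjugate exponents $s,s'\in(1,\infty)$ with $2ps<m_*$ and $ks'<m_*$. By the inequalities of Young and Jensen, the product of expectations is at most $E_t^*(Y^{-2ps}+Y^{-ks'})$. Integrating first in $t$ bounds the right side by
$$\frac2k\{\Gamma(m_*-2ps)+\Gamma(m_*-ks')\}\int\sigma^kd\pi<\infty.$$
Thus $\mathcal E(N_\tau)\to0$ along a sequence, and Lemma 4.1 applies. ∎

For heavier tails we combine many truncation points. The next lemma shows that truncation at $\tau$ mainly affects values of $t$ comparable to $\tau$.

**Lemma 4.2.** *Assume (A), and let $\tau\ge\ell$. Then*
$$t^m\frac{Z_\tau^2}{B_\tau}\lesssim v(\tau)\min\Big(\frac t\tau,\frac\tau t\Big)^a\quad(t\ge1),\qquad \frac{Z_\tau^2}{B_\tau}\lesssim(1+\delta_\pi^2)\,v(\tau)\,\tau^{-a}\quad(t<1).$$

*Proof.* Write $Y=\theta t$. For $t\ge1$, condition (A) gives $|\xi|\lesssim1+Y^p$.

Suppose first that $t\ge\tau/\ell$. On $\{\sigma\le\tau\}$ we have $Y\ge t/\tau\ge1/\ell$ and $Y\ge\theta\tau/\ell$. By the Cauchy–Schwarz inequality,
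$$\begin{aligned}t^m\frac{Z_\tau^2}{B_\tau}&\le\int_{\sigma\le\tau}Y^m\xi^2e^{-Y}d\pi\lesssim\int_{\sigma\le\tau}Y^ae^{-Y/2}d\pi\\&\le e^{-t/(4\tau)}\,t^aM_a\Big(\frac\tau{4\ell}\Big)\lesssim(\tau/t)^av(\tau).\end{aligned}$$
The last step uses Lemma 2.1(1). In this range $\tau/t\asymp\min(t/\tau,\tau/t)$.

Next let $1\le t<\tau/\ell$. Lemma 2.1(2) gives $B_\tau(t)\gtrsim t^{-m-2p}v(t)$. Computing $Z_\tau$ over $\{\sigma>\tau\}$, where $Y<1$, we get
$$|Z_\tau|\lesssim t^{-m-p}\int_{\sigma>\tau}Y^ad\pi\lesssim t^{a-m-p}M_a(\tau).$$
Hence
$$t^mZ_\tau^2/B_\tau\lesssim t^aM_a(\tau)^2/M_a(t)\le(t/\tau)^av(\tau).$$

Finally, let $t<1$. Then $B_\tau(t)\ge B_\ell(1)>0$. Computing over $\{\sigma>\tau\}$ gives $|Z_\tau|\lesssim(1+\delta_\pi)M_a(\tau)$. Since $M_a(\tau)\le M_a(1)$, the second bound follows. ∎

We now use the measures $\nu_r$ also for $r<\sigma$. They are then signed, but a suitable sum of their products has the required positivity.

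**Theorem 4.2.** *Assume (A).*

1. *If $J_k=\infty$, then no Stein-type estimate dominates $\delta_\pi$.*
2. *If $J_{\min(k,2)}=\infty$, then $\delta_\pi$ is admissible among all estimates.*

*Proof.* Take $d=k$ for part 1 and $d=\min(k,2)$ for part 2. Define
$$P(y)=e^y\sum_{l=1}^k\binom kl\frac{y^{l-1}}{(l-1)!},\qquad K=\sup_{y\le0}|P(y)|\in[1,\infty).$$

*Step 1: the weights.* Since $J_d=\infty$, Lemma 2.1 gives $\sum_{i\geq0}w(2^i\ell)^{-1/(d+1)}=\infty$. Keep the point $\tau=2^i\ell$ if $\tau w(\tau)^{-1/(d+1)}$ is at least as large there as at every earlier point. The discarded terms that directly follow a kept term are at most $\frac12,\frac14,\dots$ times that term. So the series still diverges over the kept points $\ell=\tau_1<\tau_2<\cdots$. With $\epsilon_j=w(\tau_j)^{-1/(d+1)}$, we have
$$\sum_j\epsilon_j=\infty,\qquad\tau_{j+1}\ge2\tau_j,\qquad\tau_j\epsilon_j\ \text{non-decreasing}.$$

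Fix an integer $j^*$, which will tend to infinity. For $1\le j\le j^*$, put
$$A_j=\sum_{i=j}^{j^*}\epsilon_i,\qquad\Lambda_j=\Big(\frac{A_j}{A_1}\Big)^{d+2},\qquad\lambda_j=\Lambda_j-\Lambda_{j+1},\qquad r_j=2K(d+2)\frac{\tau_j\epsilon_j}{A_j},$$
where $\Lambda_{j^*+1}=0$. All sums below stop at $j^*$. The $\lambda_j$ sum to one, the $r_j$ are non-decreasing, and
$$\lambda_j\le(d+2)\Lambda_j\epsilon_j/A_j. \tag{4.3}$$
Thus $\lambda_i/r_i\le\Lambda_i/(2K\tau_i)$, and summing gives $\sum_{i\ge j}\lambda_i/r_i\le\Lambda_j/(K\tau_j)$. It follows that
$$\sum_{j:\,\tau_j\ge\sigma}\lambda_j(1-K\sigma/r_j)\ge0\qquad\text{for every }\sigma. \tag{4.4}$$

Define
$$\phi_j(x)=\exp\Big(-\frac1{r_j}\sum_{i\le d}x_i-\frac1{\tau_j}\sum_{i>d}x_i\Big),\qquad N(x,\sigma)=\sum_{j:\,\tau_j\ge\sigma}\lambda_j\phi_j(x).$$
Both $\sum\lambda_j/r_j$ and $\sum\lambda_j/\tau_j$ are at most $1/\ell$. By Jensen's inequality, $B_N\ge B_\ell(t)e^{-|x|/\ell}$ for every $j^*$.

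*Step 2: $\mathcal E(N)$ tends to zero.* The product $B_{\tau_j}\phi_j$ is non-decreasing in $j$. Hence $B_N\ge\Lambda_jB_{\tau_j}\phi_j$ for each $j$, and
$$\frac{|Z_N|}{\sqrt{B_N}}\le\sum_j\frac{\lambda_j}{\sqrt{\Lambda_j}}\,\frac{|Z_{\tau_j}|}{\sqrt{B_{\tau_j}}}\,\sqrt{\phi_j}.$$

Let $\omega_j(t)=\min(t/\tau_j,\tau_j/t)^{a/2}$ for $t\ge1$, and $\omega_j(t)=\tau_j^{-a/2}$ for $t<1$. Since $\tau_{j+1}\geq2\tau_j$, we have $\sum_j\omega_j(t)\lesssim1$. By the Cauchy–Schwarz inequality,
$$\frac{Z_N^2}{B_N}\lesssim\sum_j\frac{\lambda_j^2}{\Lambda_j}\,\frac{Z_{\tau_j}^2}{\omega_jB_{\tau_j}}\,\phi_j.$$

Lemmas 4.2 and 2.1(3) give
$$\int_0^\infty t^{m-1}\frac{Z_{\tau_j}^2}{\omega_jB_{\tau_j}}\,dt\lesssim v(\tau_j).$$
Also $\int\phi_j\,dx=r_j^d\tau_j^{k-d}$. Using (4.3), we conclude that
$$\mathcal E(N)\lesssim\sum_jw(\tau_j)\,\Lambda_j\Big(\frac{\epsilon_j}{A_j}\Big)^{d+2}=A_1^{-(d+1)}\longrightarrow0\qquad(j^*\to\infty).$$

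*Step 3: positivity for part 2.* By (4.1), $N(\cdot,\sigma)$ is the mixture of the densities of $X$ with respect to the finite signed measure
$$\Pi_\sigma=\sum_{j:\,\tau_j\ge\sigma}\lambda_j\,\nu_{r_j}^{\otimes d}\otimes\nu_{\tau_j}^{\otimes(k-d)}.$$
Consider a face of the orthant on which $l$ of the first $d$ coordinates and $l'$ of the others are positive. On this face, $\Pi_\sigma$ has density
$$\sigma^{k-l-l'}\sum_{j:\,\tau_j\ge\sigma}\lambda_j(1-\sigma/r_j)^l(1-\sigma/\tau_j)^{l'}\phi_j(\mu).$$

Here $l\le d\le2$. If $l=0$ or $l=2$, every term is non-negative. If $l=1$, the sequence $1-\sigma/r_j$ is non-decreasing, and its $\lambda$-weighted sum is non-negative by (4.4). The sequence $(1-\sigma/\tau_j)^{l'}\phi_j(\mu)$ is non-negative and non-decreasing. Chebyshev's sum inequality shows that the density is again non-negative.

Thus $\Pi_\sigma$ is a positive measure, and Lemma 4.1(2) proves part 2.

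*Step 4: positivity for part 1.* Now $d=k$. Let $\delta$ be a Stein-type estimate whose risk is nowhere greater than that of $\delta_\pi$. For fixed $\sigma$, both risks are bounded in $\mu$. The left side of (4.2) minus its right side is therefore
$$\int\{R(\mu,\sigma,\delta)-R(\mu,\sigma,\delta_\pi)\}\,\Pi_\sigma(d\mu).$$
For $\mu\ge0$, the integrand is a non-positive function of $|\mu|$. It suffices to show that the image of $\Pi_\sigma$ under $\mu\mapsto|\mu|$ is positive.

With $\zeta=\theta-1/r$, the $k$-fold convolution of $\nu_r$ is
$$\sigma^k\{\varepsilon_0(du)+e^{-\theta u}\,\zeta P(\zeta u)\,du\}.$$
If $\zeta\ge0$, then $\zeta P(\zeta u)\ge\zeta$. If $\zeta<0$, then $\zeta P(\zeta u)\ge K\zeta$. In both cases $\zeta P(\zeta u)\ge\theta(1-K\sigma/r)$.

The image measure is therefore positive by (4.4). Lemma 4.1(1) gives $\delta=\delta_\pi$ almost everywhere on $\{x>0\}$, and the two estimates agree elsewhere by definition. ∎

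Combining Theorems 3.1 and 4.2 gives the integral test.

**Corollary 1.** *Assume (A). For every $k$, a Stein-type estimate dominates $\delta_\pi$ if and only if $J_k<\infty$. For $k=1,2$, the estimate $\delta_\pi$ is admissible if and only if $J_k=\infty$.*

### 4.1 Inverse Gamma and Related Priors

**Corollary 2.** *For every $k\geq1$ and $\alpha,\beta>0$, the estimate $\delta_{\alpha,\beta}$ is admissible if and only if $\beta\ge k$.*

*Proof.* Condition (A) holds by (2.2), and $w(t)\asymp t^{k-\beta}$. For every $d$, therefore, $J_d=\infty$ exactly when $\beta\ge k$. Apply Theorems 3.1 and 4.2(2). ∎

**Note 2.** By Note 1, the same proof applies whenever $f(\sigma)\sim C\sigma^{-\beta-1}$ with $C>0$. For instance, the half-Cauchy prior gives an admissible estimate for one population and an inadmissible estimate for two or more.

As in [8], an improvement can be transferred from one estimate to another. For any $\delta_1$, $\delta_2$ and $g$,
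$$L(\delta_2+g)-L(\delta_2)=L(\delta_1+g)-L(\delta_1)+2\theta^{2p}g\,(\delta_2-\delta_1). \tag{4.5}$$
For the inverse gamma prior, this yields an improvement in closed form.

**Example 4.1.** Let $\beta<k$, and on $\{X>0\}$ put
$$G=c(k)(T+|X|)^p-c(\beta)T^p.$$
Let $g=G$ when $X>0$ and $pG<0$, and let $g=0$ otherwise. Then $\delta_{\alpha,\beta}+g$ has smaller risk than $\delta_{\alpha,\beta}$ everywhere.

*Solution.* We follow Stein's conditioning argument [18, 14]. Given a positive value of $X/T$, the variable $V=\theta(T+|X|)$ has a gamma law of shape $m+k$, possibly truncated from below. The conditional risk $E(cV^p-1)^2$ is a quadratic in $c$, minimized at $EV^p/EV^{2p}$.

This ratio is the mean of $V^{-p}$ under a gamma law of shape $m+k+2p$ with the same truncation. It is therefore at most $c(k)$ if $p>0$, and at least $c(k)$ if $p<0$. Adding $g$ to $c(\beta)T^p$ moves the coefficient of $(T+|X|)^p$ toward the minimizer without passing it.

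Since $\beta<k$, we have $g\ne0$ whenever $X>0$ and $|X|/T$ is small. This event always has positive probability, so $c(\beta)T^p+g$ has strictly smaller risk than $c(\beta)T^p$. Finally, $g\{(T+\alpha)^p-T^p\}\le0$, and (4.5) gives the claim. ∎

**Example 4.2.** For $\gamma\ge0$, let $\pi_\gamma$ have density proportional to $\sigma^{-k-1}(\ln\sigma)^\gamma$ on $\sigma>1$. Its Bayes estimate is admissible if $\gamma\le\min(k,2)+1$, and inadmissible if $\gamma>k+1$. Moreover, as $t\to\infty$,
$$\delta_{\pi_\gamma}(t)/t^p=c(k-\gamma/\ln t)+O((\ln t)^{-2}). \tag{4.6}$$

*Solution.* For $j>0$, apart from the normalizing constant of the prior,
$$M_j(t)=t^{-j-k}(\ln t)^\gamma\int_0^ty^{j+k-1}e^{-y}\Big(1-\frac{\ln y}{\ln t}\Big)^\gamma dy.$$
For $u<1$, we have $(1-u)^\gamma=1-\gamma u+O(u^2+|u|^{\max(2,\gamma)})$. The integral is therefore
$$\Gamma(j+k)-\frac{\gamma\,\Gamma'(j+k)}{\ln t}+O((\ln t)^{-2})=\Gamma\Big(j+k-\frac\gamma{\ln t}\Big)+O((\ln t)^{-2}).$$
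This proves (4.6) and (A), and shows that $w(t)\asymp(\ln t)^\gamma$ for large $t$. Thus $J_d=\infty$ exactly when $\gamma\le d+1$, and Theorems 3.1 and 4.2 apply. ∎

This example leads to a result about every location invariant estimate, whether or not it is Bayes.

**Corollary 3.** *Suppose that, for some $\gamma>k+1$ and all large $t$,*
$$(1-q)\Big\{\frac{\delta(t)}{t^p}-c\Big(k-\frac\gamma{\ln t}\Big)\Big\}\ge0.$$
*Then $\delta(T)$ is inadmissible. For $k=1,2$, the constant $k+1$ cannot be lowered.*

*Proof.* If the risk of $\delta$ is infinite everywhere, the BAEE dominates it. Otherwise choose $\gamma'\in(k+1,\gamma)$ and let $\pi=\pi_{\gamma'}$. Since $c'(k)$ has the sign of $-p$, equation (4.6) gives $p(\delta-\delta_\pi)\ge0$ for all large $t$.

Apply Theorem 3.1 with $t_0$ in this range, and put $g=\delta^*-\delta_\pi$. Then $pg\le0$, and $g$ vanishes for $T<t_0$. By (4.5), $\delta+g$ has smaller risk than $\delta$ wherever the latter is finite.

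For $k\le2$, the estimate $\delta_{\pi_{k+1}}$ is admissible. By (4.6), it satisfies the displayed inequality for every $\gamma<k+1$. ∎

## 5. Numerical Comparisons

We measure the gain in Example 4.1 by the percentage risk improvement (PRI), the reduction in risk as a percentage of the risk of $\delta_{\alpha,\beta}$. It has a simple closed form when $k=n=2$, $q=1/2$ and $\mu=0$.

In this case $V=\theta(T+|X|)$ is gamma with shape $4$. It is independent of $Q=T/(T+|X|)$, which has the Beta$(2,2)$ law. Put
$$z=\alpha/\sigma,\qquad s=(2-\beta)/5,\qquad W=\Big(\frac{5Q}{\beta+3}-1\Big)_+.$$
Then $\theta g=-VW/5$. The risk of $\delta_{\alpha,\beta}$ is $\{2+(z-\beta-1)^2\}/(\beta+3)^2$, and the reduction is $\frac45E\{W^2+2zW/(\beta+3)\}$. Integration gives, for $0<\beta<2$,
$$\mathrm{PRI}=100\,\frac{10s^4-4s^5+z(8s^3-4s^4)}{2+(z-\beta-1)^2}.$$

**Table 1.** PRI of the estimate in Example 4.1 for $k=n=2$, $q=1/2$ and $\mu=0$.

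| $\beta$ | $z=0.5$ | $z=1$ | $z=2$ | $z=4$ |
|---|---|---|---|---|
| 0.5 | 5.44 | 11.33 | 19.49 | 9.77 |
| 1.0 | 1.02 | 2.41 | 6.50 | 4.09 |
| 1.5 | 0.08 | 0.20 | 0.72 | 0.74 |

The gain is appreciable for a heavy-tailed prior and tends to zero as $\beta$ approaches $2$. By Corollary 2, no estimate dominates $\delta_{\alpha,\beta}$ once $\beta\ge2$.

## 6. Concluding Remarks

We have studied when an estimate of Tsallis entropy can ignore the sample minima and remain admissible. For the inverse gamma prior, the exact condition is $\beta\ge k$. It does not involve the sample size, the entropic index or the prior scale. For an arbitrary prior, a finite $k$-th moment is sufficient.

Under (A), the integral $J_k$ decides the existence of a Stein-type improvement for every $k$, and it decides admissibility for one and two populations. For $k\ge3$, we have proved that $J_2=\infty$ is sufficient for admissibility and that $J_k=\infty$ is necessary. The case $J_2<\infty=J_k$ remains open. Any improvement in that case must lie outside the Stein-type class.
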